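# FIVE NEURONS ON THE CUBE THAT CORRELATIONAL QUERIES CANNOT SEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual targets that defeat gradient descent under a product distribution, sparse parity among them, need a growing number of neurons. We show that five are enough. For every $d$ there is a one-hidden-layer network of five ReLUs that is nonzero on the Boolean cube and has no Fourier coefficient of degree at most $d$. Consequently, five-ReLU networks with integer weights of size $n^{o(1)}$ cannot be learned under the uniform distribution from $n^{(\log n)^c}$ correlational queries of tolerance $n^{-(\log n)^c}$, for an absolute $c>0$. This holds even if the learner chooses an exchangeable input distribution for each query. Under uniform inputs the bound also applies to noisy square-loss gradient descent on fully connected networks with i.i.d. initialization. The witness comes from an exact correspondence: when a function of linear forms is gated by one linear equation, the highest degree at which its spectrum can begin is its threshold degree. The proof writes a private multiparty computation into that equation. The target is real-valued and zero on most inputs. With exact labels it is easy for general statistical queries, while a variant with randomized binary labels is hard for them too.

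## 1 INTRODUCTION

A network can represent functions that its training cannot find. Anonymous (2026) locates this gap inside the logic of bounded-depth threshold networks. Among Boolean targets of logarithmic arity, correlational queries efficiently learn exactly those of bounded leap, and a parity of growing size lies outside that class. The criterion is spectral, so it leaves open which *networks* meet it.

The natural guess is that small networks do. A parity of growing size needs a growing number of neurons, and the correlational lower bounds for $k$ ReLUs under Gaussian inputs have the form $n^{\Omega(k)}$ (Diakonikolas et al., 2020). For bias-free networks with one hidden layer and Gaussian inputs the guess is a theorem, since they are learnable in polynomial time for every fixed $k$ (Chen et al., 2023; Diakonikolas & Kane, 2024).

On the cube the guess is false. The number of neurons gives no bound on the leap, and the failure occurs at five.

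### 1.1 OUR RESULTS

We work on $\{0,1\}^n$, with the uniform distribution unless another is named. The *order* of a nonzero function is the least degree at which it has a nonzero Fourier coefficient. It is a lower bound on the leap. Networks have one hidden layer and a linear output. The *weight* of a network with integer parameters is the sum of their absolute values.

**Theorem 1.1 (restated as Theorem 5.3).** *For every $d\ge2$ there is a network of five ReLUs, on $m=d^{O(1)}$ inputs and of weight $2^{O(m)}$, that computes a nonzero function of order greater than $d$. The same holds for four threshold units.*

For fixed $d$, this is one network, independent of $n$. When its inputs are placed among $n$ coordinates, halving the square loss of the zero predictor with $q$ correlational queries of tolerance $\tau$ requires $q/\tau^2=\Omega_d(n^{d+1})$. So no correlational learner for five neurons has a fixed exponent in $n$, whatever its dependence on the weights and the accuracy. Letting $d$ grow gives a superpolynomial bound.

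**Theorem 1.2 (restated as Theorem 6.2).** *There are $c>0$ and five-ReLU networks $f_n$, of weight $n^{o(1)}$ and with $\|f_n\|_2\ge n^{-o(1)}$, for which the following holds at all large $n$. Put $N=n^{(\log n)^c}$. A learner that makes $N$ correlational queries of tolerance $1/N$ against a random relabeling of $f_n$ reaches square loss at most $(1-1/N)\|f_n\|_2^2$ with probability at most $1/N$, for a suitable legal oracle. Each query may use any exchangeable input distribution.*

Corollary 6.3 gives the same conclusion for noisy square-loss gradient descent on a fully connected student of any width and depth. Corollary 6.4 covers all statistical queries when the label is produced by five threshold gates and one unobserved fair bit.

The witness is an instance of a general equivalence. For a *link* $\Phi\colon\mathbb Z^k\to\mathbb Z$, a *gated function* is one of the form $\mathbf 1[\ell(x)=0]\,\Phi(s_1(x),\dots,s_k(x))$, where $\ell$ and the $s_i$ are integer affine forms in any number of bits.

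**Theorem 1.3 (restated as Theorem 4.2).** *Some nonzero gated function with link $\Phi$ has order greater than $d$ if and only if there is a finite subset of $\{\Phi\ne0\}$ on which no polynomial of degree at most $d$ has the sign of $\Phi$.*

Threshold degree describes correlations under a worst-case distribution. The theorem says that one linear equation brings this worst case inside the uniform distribution, with no loss of degree. The equation costs two ReLUs.

Three simpler facts show what the witness depends on.

**Proposition 1.4 (restated as Proposition 6.5).** *Fix $k$. Under Gaussian inputs, a nonconstant $k$-ReLU network has a nonzero Hermite coefficient of degree between $1$ and $3k$. On the cube, a two-valued function of $k$ halfspaces has leap $O_k(1)$, and a $k$-ReLU network of weight $W$ has leap $O_k(\log W)$.*

So the witness needs non-Gaussian inputs, at least three output values, and growing weights. At polynomial weight, $n^{O(\log n)}$ queries of tolerance $n^{-O(\log n)}$ suffice, so Theorem 1.2 has the right quasi-polynomial form. We do not determine the best $c$.

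### 1.2 OUR TECHNIQUES

The disjunction of two signs has unbounded threshold degree. By duality, some finitely supported measure on $\mathbb Z^2$ makes it orthogonal to all low-degree polynomials. A single subset-sum equation can force the input to be the transcript of any small computation, so it can force two linear forms to follow that measure.

The difficulty is that the transcript is part of the input, and its bits would reveal the two signs. We therefore use the transcript of a *private* computation among many parties. Any $d$ input bits belong to at most $d$ parties, and those parties learn nothing beyond their own shares. The two integers must still be linear in the input, so they cannot be hidden completely. We share them in such a way that every statistic of $d$ shares has an expectation that is a degree-$d$ polynomial in the integers. The dual measure cancels exactly those polynomials.

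### 1.3 OTHER RELATED WORK

**Lower Bounds for Small Networks.** The superpolynomial correlational bounds of Goel et al. (2020) and Diakonikolas et al. (2020), and the cryptographic bounds of Daniely & Vardi (2021), use a growing number of units. Periodic links give hard single-index targets (Shamir, 2018), but take many ReLUs to represent. For two halfspaces, Diakonikolas et al. (2025) prove a quasi-polynomial correlational bound under a specially constructed input distribution. We know of no earlier superpolynomial bound for a constant number of ReLUs with exact labels under the uniform distribution.

**Leap and Its Remedies.** The leap is due to Abbe et al. (2023a), and Joshi et al. (2024) study how it depends on the loss. Our step from high order to a query bound is the standard second-moment argument (Blum et al., 1994). Parity becomes learnable when sparse inputs are mixed in (Abbe et al., 2023b). Such mixtures are exchangeable, so they do not help correlational queries against our witness. We make no claim about training with high-precision gradients, which can go beyond statistical queries (Abbe et al., 2021).

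**Threshold Degree and Secret Sharing.** Minsky & Papert (1969) showed that the intersection of two halfspaces has unbounded threshold degree. Sherstov (2013) found the optimal bound on the cube, by a reduction that turns low-degree polynomials in bits into polynomials in an integer. Lemma B.1 follows that idea. The connection between dual polynomials and secret sharing is developed by Bogdanov et al. (2016). Protecting a computation against probes of a few wires is the subject of Ishai et al. (2003), and using a private protocol's transcript as a witness is due to Ishai et al. (2007). Merging many equations into one is the classical subset-sum reduction. Our contribution is to combine these ideas so that the hard distribution is built into a target of constant size.

### 1.4 OPEN PROBLEMS

**Open Problem 1.5 (How few neurons, and how large a leap?).** Do networks of four ReLUs have bounded leap on the cube? For five ReLUs of weight $W$, the largest leap lies between $(\log W)^{\Omega(1)}$ and $O(\log W)$. Which power of $\log W$ is correct?

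## 2 PRELIMINARIES

### 2.1 ORDER AND LEAP

Logarithms are to base 2. For $S\subseteq[n]$ put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\widehat f(S)=\mathbb E[f\chi_S]$. A nonzero $f$ has order greater than $d$ exactly when $\sum_x f(x)\psi(x)=0$ for every $\psi$ that reads at most $d$ coordinates.

The *leap* of $f$ is the least $w$ such that the sets with $\widehat f(S)\ne0$ can be listed with each adding at most $w$ new coordinates. The first set listed is entirely new, so the leap is at least the order.

**Definition 2.1 (Hidden function).** A function $F\colon\{0,1\}^m\to\mathbb R$ is *$d$-hidden* when it is nonzero, has order greater than $d$, and vanishes at every input whose Hamming weight differs from $m/2$.

The last condition is needed only for non-uniform input distributions.

### 2.2 NETWORKS

A network with $k$ units and activation $\sigma$ computes
$$a_0+\sum_{j=1}^k a_j\,\sigma(\ell_j(x)),$$
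where the $\ell_j$ are affine. The activations we use are $\mathrm{ReLU}(t)=\max(t,0)$ and the threshold $\theta(t)=\mathbf 1[t>0]$. An *integer form* is an affine function with integer coefficients. Our witnesses have $a_0=0$. Passing to inputs in $\{-1,1\}^n$ is an affine substitution, which changes neither the order nor the number of units.

## 3 THE LEARNING MODEL

A distribution on $\{0,1\}^n$ is *exchangeable* when the probability of a point depends only on its Hamming weight. The uniform distribution is exchangeable, and so is every mixture of i.i.d. distributions.

**Definition 3.1 (Queries).** A *correlational query* of tolerance $\tau$ names a function $\psi\colon\{0,1\}^n\to[-1,1]$ and an exchangeable distribution $D$. For a target $f$, a legal answer is any number within $\tau$ of $\mathbb E_D[\psi f]$. A *statistical query* instead names a function $\varphi(x,y)\in[-1,1]$ of the input and its label, and asks for its mean when $x\sim D$.

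Learners may be adaptive, randomized and computationally unbounded. As in Anonymous (2026), the learner knows the target up to a permutation $\pi$ of the coordinates, and $f^\pi$ denotes the relabeled function. The loss $\|h-f^\pi\|_2^2$ of a hypothesis $h$ is always measured under the uniform distribution.

## 4 GATED FUNCTIONS AND THRESHOLD DEGREE

**Definition 4.1 (Obstruction).** A *$d$-obstruction* for a link $\Phi\colon\mathbb Z^k\to\mathbb Z$ is a finite set $\Gamma\subseteq\{\Phi\neq0\}$ such that no real polynomial $p$ of degree at most $d$ satisfies $p\Phi>0$ throughout $\Gamma$. Its *length* is the number of bits in the list of pairs $(a,\Phi(a))$ for $a\in\Gamma$.

**Theorem 4.2 (Transfer, restatement of Theorem 1.3, proved in Section B).** *Fix $k$ and let $d\ge0$. A link $\Phi\colon\mathbb Z^k\to\mathbb Z$ has a $d$-obstruction if and only if some nonzero gated function with link $\Phi$ has order greater than $d$. Given an obstruction of length $b$, that function can be taken $d$-hidden, on $m=(b+d)^{O(1)}$ bits, with all coefficients of its forms at most $2^{O(m)}$ in magnitude.*

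The main step is the following lemma. It realizes any finite measure on a hyperplane section of the cube, in such a way that local statistics see only polynomials.

**Lemma 4.3 (Lifting, proved in Section B).** *Fix $k$ and let $d\ge0$. Let $\mu\colon\mathbb Z^k\to\mathbb Z_{\ge0}$ be nonzero and given by a finite table of $b$ bits. There are $m=(b+d)^{O(1)}$ and integer forms $\ell,s_1,\dots,s_k$ on $\{0,1\}^m$, with coefficients at most $2^{O(m)}$ in magnitude, such that $A=\{x:\ell(x)=0\}$ and $s=(s_1,\dots,s_k)$ have the following properties.*

1. *Every point of $A$ has Hamming weight $m/2$.*
2. *For every $\psi$ that reads at most $d$ coordinates, there is a polynomial $p_\psi$ of degree at most $d$ with*
$$\sum_{x\in A,\ s(x)=a}\psi(x)=\mu(a)\,p_\psi(a)\qquad\text{for all }a\in\mathbb Z^k. \tag{1}$$
3. *For $\psi=1$, the polynomial can be taken to be a positive constant.*

## 5 FIVE NEURONS

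Two further ingredients are needed: a small link with obstructions of every degree, and a cheap way to compute the gate.

**Lemma 5.1 (The disjunction, proved in Section B).** *Suppose that, at points with both coordinates nonzero, $\Phi\colon\mathbb Z^2\to\mathbb Z$ is negative when both coordinates are negative and positive otherwise. Let $d\ge1$ and $M=\binom{d+2}2$. Then $\{(\pm M^i,\pm M^j):0\le i,j<M^2\}$ is a $d$-obstruction for $\Phi$.*

**Lemma 5.2 (Gating, proved in Section B).** *Let $G$ be a $k$-unit network of weight $W$ with $a_0=0$. Let $\ell$ be an integer form whose coefficients have absolute sum at most $W$. Then $\mathbf 1[\ell=0]\,G$ is computed on the cube by a network of weight $(2kW)^{O(1)}$. It has $k+2$ units if the activation is $\mathrm{ReLU}$, and $k+1$ units if it is $\theta$.*

For either activation, the three-unit link
$$\Phi_\sigma(a_1,a_2)=2\sigma(a_1)+2\sigma(a_2)-\sigma(1) \tag{2}$$
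has the signs that Lemma 5.1 asks for.

**Theorem 5.3 (Five neurons, restatement of Theorem 1.1, proved in Section B).** *There is a constant $C\ge1$ such that, for every $d\ge2$, some $d$-hidden function on $m\le d^C$ bits is computed by five ReLUs with weight at most $2^{Cm}$. The same holds for four threshold units.*

## 6 THE LOWER BOUNDS AND THEIR LIMITS

### 6.1 LOWER BOUNDS

**Lemma 6.1 (Orbits of hidden functions, proved in Section B).** *Let $f$ be a $d$-hidden function of $m$ of the $n$ coordinates, and put $\rho=(m^2/n)^{d+1}$. For a uniformly random permutation $\pi$, every exchangeable $D$ and every $\psi$,*
$$\mathbb E_\pi\big(\mathbb E_D[\psi f^\pi]\big)^2\le\rho\;\mathbb E_D[f^2]\;\mathbb E_D[\psi^2]. \tag{3}$$
*Moreover, there is a legal oracle against which every learner making $q$ correlational queries of tolerance $\tau$ has, for every $\gamma>0$,*
$$\Pr\big[\|h-f^\pi\|_2^2\le(1-\gamma)\|f\|_2^2\big]\le\frac{q\rho\|f\|_\infty^2}{\tau^2}+\frac\rho\gamma. \tag{4}$$

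**Theorem 6.2 (Correlational hardness, restatement of Theorem 1.2, proved in Section B).** *There are $c>0$ and five-ReLU networks $f_n$ of weight $n^{o(1)}$, with $\|f_n\|_2\ge n^{-o(1)}$, such that the following holds for $N=n^{(\log n)^c}$ and all large $n$. If $q$, $1/\tau$ and $1/\gamma$ are at most $N$, the probability in Eq. (4) for $f=f_n$ is at most $1/N$. The same holds for four threshold units.*

For a permutation-equivariant algorithm the random relabeling is unnecessary.

**Corollary 6.3 (Gradient descent, proved in Section B).** *Consider a network that reads its input only through a fully connected first layer, initialized i.i.d. and independently of the other parameters. Train it on $f_n$ under uniform inputs by the noisy square-loss gradient descent of Section A.4. Suppose the number of steps, the step size, the clipping radius and the inverse noise level are at most $N$. Then, for large $n$, the final loss exceeds $(1-1/N)\|f_n\|_2^2$ with probability at least $1-1/N$.*

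**Corollary 6.4 (One unobserved bit, proved in Section B).** *There are $c>0$ and four-unit threshold networks $g_n$ of weight $n^{o(1)}$ with the following property, for $N=n^{(\log n)^c}$ and all large $n$. Label $x$ by $y=\operatorname{sign}(2g_n^\pi(x)+\beta)$, where $\pi$ is a random permutation and $\beta$ is a fresh unobserved uniform sign. Under uniform inputs, the best classifier has accuracy at least $\frac12+n^{-o(1)}$. Against a suitable legal oracle, a learner making $N$ statistical queries of tolerance $1/N$ reaches accuracy $\frac12+\frac1N$ with probability at most $1/N$.*

### 6.2 WHAT THE WITNESS NEEDS

**Proposition 6.5 (Limits, restatement of Proposition 1.4, proved in Section B).** *For each $k\ge1$ there is a constant $C_k$ for which the following hold.*

1. *Under the standard Gaussian, a nonconstant $k$-ReLU network has a nonzero Hermite coefficient of degree between $1$ and $3k$.*
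2. *A two-valued function on the cube that is determined by $k$ halfspaces has leap at most $C_k$.*
3. *A $k$-ReLU network of weight at most $W$, where $W\ge2$, has leap at most $C_k\log W$. Such networks are learnable to $L^1$ error $\varepsilon$ from $(n+1)^{C_k\log W}$ correlational queries of tolerance $\varepsilon W^{-C_k\log W}$, with unbounded computation.*

Part 2 explains why no witness of constant size appears among the Boolean targets of Anonymous (2026).

**Remark 6.6 (Exact labels).** Theorem 6.2 is not a computational hardness result. Its target is nonzero exactly on the set $A$ of Lemma 4.3. In the construction of $A$, each relevant coordinate has a partner that always takes the opposite value. So $\mathbb E[\mathbf 1[y\ne0]\chi_{\{i,j\}}]$ is at most $-2^{-m}$ for partners, and it is zero if $i$ or $j$ is irrelevant. General statistical queries therefore find the relevant coordinates, after which the $2^m$ possible coefficients can be measured. A correlational learner cannot ask whether the label is zero.

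**Remark 6.7 (Biases).** The five pre-activations in Eq. (6) below, multiplied by their output weights, sum to zero identically. Write the witness as $F$ on $\{-1,1\}^m$ and multiply every bias by a new coordinate $x_0$. Since $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)=t$, the resulting bias-free network is even, so it equals $F(x_0x)$. Its order is still greater than $d$.

## AI USE STATEMENT

This paper, including its proofs, was written by Claude (Anthropic). It has not been checked by a human referee or a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. Section A states the four imported results, and Section B contains the proofs.

## A BACKGROUND ON THE IMPORTED RESULTS

### A.1 PRIVATE COMPUTATION

Let the input bits of a one-output Boolean circuit be divided among $P>2d$ parties. The protocol of Ben-Or et al. (1988), proved in full by Asharov & Lindell (2017), has the following properties when all parties follow it. A party's *view* consists of its inputs, its random bits and the messages it receives.

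- **Correctness.** Every party obtains the circuit's output, for every choice of the random bits.
- **Perfect privacy.** For any set of at most $d$ parties, the distribution of their joint view depends only on their own inputs and the output.
- **Size.** The execution is a Boolean circuit on the inputs and a fixed number of uniform random bits. Its size is polynomial in $P$ and the size of the original circuit. Each wire carries a function of one party's view.

We run the protocol over the smallest field of characteristic two with more than $P$ elements. Boolean gates are then field operations, and a uniform field element is a string of uniform bits. No computational assumption is involved.

### A.2 GORDAN'S ALTERNATIVE

For finitely many integer vectors $v_i$, either some $p$ has $\langle p,v_i\rangle>0$ for all $i$, or $\sum_i\mu_iv_i=0$ for some nonnegative integers $\mu_i$ that are not all zero. In the second case, $\mu$ can be chosen with bit length polynomial in that of the vectors (Schrijver, 1986).

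### A.3 BOUNDED INDEPENDENCE

For every $k$ there is $D_k$, independent of $n$, with the following property (Gopalan et al., 2010). Let a distribution on $\{0,1\}^n$ have uniform marginals on all sets of at most $D_k$ coordinates. Then it gives every event determined by $k$ halfspaces a probability within $1/3$ of the uniform one.

### A.4 NOISY GRADIENT DESCENT

A model $h_\vartheta$ is updated by
$$\vartheta\leftarrow\vartheta+\eta\,\mathbb E_x\big[(f(x)-h_\vartheta(x))\,\Pi_R\nabla_\vartheta h_\vartheta(x)\big]+\xi,\qquad \xi\sim\mathcal N(0,\tau^2I),$$
where $\Pi_R$ projects onto the ball of radius $R$. Put $\mathcal C=\sup_{\|\psi\|_2=1}\mathbb E_\pi(\mathbb E[\psi f^\pi])^2$. For the networks of Corollary 6.3, Abbe & Boix-Adserà (2022) prove that after $T$ steps, for every $\varepsilon>0$,
$$\Pr\big[\|h_\vartheta-f\|_2^2\le\|f\|_2^2-\varepsilon\big]\le\frac{\eta R\sqrt{T\mathcal C}}{2\tau}+\frac{\mathcal C}{\varepsilon}. \tag{5}$$

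## B PROOFS

We begin with the encoding of integers. Fix integers $Q\ge2$ and $J=d+1$. A *codeword* is a pair $e=(r,u)$ with $r\in\{0,\dots,Q-1\}^J$ and $u\in\{0,1\}^J$. Its $2J$ *entries* are the *residues* $r_j$ and the *carry bits* $u_j$. Writing $|u|$ for the Hamming weight, its value and multiplicity are
$$v(e)=\sum_{j=1}^Jr_j-Q|u|,\qquad\omega(e)=|u|!\,(J-|u|)!.$$

**Lemma B.1 (Encoding).** *Let $h$ be a function of $k$ codewords that reads at most $d$ of their entries. There is a polynomial $p$ of degree at most $d$ such that, for every $a\in\mathbb Z^k$ with all $|a_i|<Q$,*
$$\sum_{v(e_1)=a_1,\dots,v(e_k)=a_k}h(e_1,\dots,e_k)\prod_{i=1}^k\omega(e_i)=p(a).$$
*For $h=1$ the sum is $(Q^{J-1}J!)^k$.*

*Proof of Lemma B.1.* *One codeword.* Let $|a|<Q$. A codeword of value $a$ has $\sum_jr_j\equiv a\pmod Q$, and there are $Q^{J-1}$ such vectors $r$. For each of them, the integer
$$\kappa=\Big(\sum_jr_j-a\Big)\Big/Q$$
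lies strictly between $-1$ and $J+1$. The value is $a$ exactly when $|u|=\kappa$. The $\binom J\kappa$ choices of $u$ have total multiplicity $J!$. So the total multiplicity at value $a$ is $Q^{J-1}J!$, whatever $a$ is.

After normalization, $r$ is uniform subject to its congruence, and $u$ is uniform of weight $\kappa$. Any $d=J-1$ residues are therefore independent and uniform, with a law that does not depend on $a$. Given $r$, a product of $t$ distinct carry bits has expectation
$$\frac{\kappa(\kappa-1)\cdots(\kappa-t+1)}{J(J-1)\cdots(J-t+1)},$$
which is a polynomial of degree $t$ in $(r,a)$.

*Several codewords.* Under the normalized weights the $k$ codewords are independent. Suppose $h$ reads $d_1$ residues and $d_2$ carry bits, with $d_1+d_2\le d$. Write $h$ as a sum of terms, each a function of those residues times a product of at most $d_2$ carry bits.

Averaging over the carry bits replaces each product by a polynomial of degree at most $d_2$ in all the residues and $a$. Expand that polynomial into monomials. Each resulting term is a monomial in $a$ of degree at most $d$, times a function of at most $d_1+d_2\le d$ residues. The expectation of the second factor does not depend on $a$. So the expectation of $h$ is a polynomial of degree at most $d$ in $a$. Multiplying by $(Q^{J-1}J!)^k$ gives $p$. □

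*Proof of Lemma 4.3.* *The computation.* Let $Q\ge2$ be the least power of two exceeding every $|a_i|$ on the support of $\mu$. Let $H$ be the least power of two exceeding $(J!)^k\max\mu$. There are $P=2kJ>2d$ parties, one for each entry of a tuple $e=(e_1,\dots,e_k)$ of codewords. Party $j$ holds that entry and a number $z_j\in\{0,\dots,H-1\}$, both written in binary. Put
$$w(e)=\mu\big(v(e_1),\dots,v(e_k)\big)\prod_{i=1}^k\omega(e_i)<H.$$
The parties accept when
$$\Big(\sum_{j=1}^Pz_j\bmod H\Big)<w(e).$$
A Boolean circuit of size $(b+d)^{O(1)}$ decides this. Take the execution circuit of its private protocol from Section A.1, written with AND and NOT gates.

*The equations.* Introduce a Boolean variable for each input bit, each random bit and each gate. Impose the following equations.

- For a gate $y=\neg y_1$, impose $y+y_1-1=0$.
- For a gate $y=y_1\wedge y_2$, add a variable $y'$ and impose $y_1+y_2-2y-y'=0$. This forces the value of $y$ and sets $y'=y_1\oplus y_2$.
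- For one party's output wire $y$, impose $y-1=0$.
- For every variable $y$ introduced so far, add a partner $\bar y$ and impose $y+\bar y-1=0$.

Let $m=(b+d)^{O(1)}$ be the number of variables. The Boolean solutions correspond bijectively to pairs consisting of an accepted input $(e,z)$ and a string of random bits. On a solution, each variable is a function of one fixed party's view. The partners give every solution Hamming weight $m/2$.

Let $E_0,E_1,\dots$ be the $O(m)$ left-hand sides. They take integer values in $[-3,3]$ on the cube. Put
$$\ell=\sum_j4^jE_j.$$
If $j$ is the first index with $E_j(x)\ne0$, then $\ell(x)$ is not divisible by $4^{j+1}$. So $A=\{\ell=0\}$ is exactly the solution set, which proves property 1. Put $s_i=v(e_i)$, an integer form in the input bits with coefficients at most $Q\le2^m$ in magnitude. All the forms then have coefficients $2^{O(m)}$.

*Local statistics.* Let $\psi$ read at most $d$ variables. On solutions, it is a function of the views of a set $I$ of at most $d$ parties. By perfect privacy, there is a function $h_0$ such that, for every accepted input $(e,z)$, the sum of $\psi$ over all random strings is $h_0(e_I,z_I)$. Here $e_I$ and $z_I$ are the inputs of the parties in $I$.

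Fix $e$. Some party lies outside $I$. Whatever the other $z_j$ are, exactly $w(e)$ values of that party's number lead to acceptance. So each $z_I$ has exactly $H^{P-|I|-1}w(e)$ accepted completions. The sum of $\psi$ over the solutions with this $e$ is therefore $w(e)h(e_I)$, where
$$h(e_I)=H^{P-|I|-1}\sum_{z_I}h_0(e_I,z_I).$$
Summing over the tuples $e$ of value $a$ gives
$$\sum_{x\in A,\ s(x)=a}\psi(x)=\mu(a)\sum_{v(e_1)=a_1,\dots,v(e_k)=a_k}h(e_I)\prod_i\omega(e_i).$$
If $\mu(a)=0$, both sides of Eq. (1) vanish. Otherwise every $|a_i|<Q$, and Lemma B.1 identifies the last sum with a polynomial of degree at most $d$. This proves property 2. For $\psi=1$ we may take $h_0$ to be the number of random strings. Then $h$ is a positive constant, and property 3 follows. □

*Proof of Theorem 4.2.* Suppose $F=\mathbf 1[\ell=0]\,\Phi(s)$ is nonzero and has order greater than $d$. Put $\Gamma=\{s(x):F(x)\ne0\}$. If a polynomial $p$ of degree at most $d$ had $p\Phi>0$ on $\Gamma$, then $\sum_xF(x)p(s(x))$ would be positive. But $p(s(x))$ has degree at most $d$ in $x$, so the sum is zero. Hence $\Gamma$ is a $d$-obstruction.

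Conversely, let $\Gamma$ be a $d$-obstruction of length $b$. For $a\in\Gamma$, let $v_a$ be $\Phi(a)$ times the vector of all monomials of degree at most $d$ evaluated at $a$. The first alternative of Section A.2 is excluded. So there is a nonzero $\mu\colon\Gamma\to\mathbb Z_{\ge0}$, of bit length $(b+d)^{O(1)}$, with
$$\sum_a\mu(a)\Phi(a)p(a)=0\qquad\text{whenever }\deg p\le d.$$
Apply Lemma 4.3 to $\mu$ and put $F=\mathbf 1[\ell=0]\,\Phi(s)$. For $\psi$ reading at most $d$ coordinates, Eq. (1) gives
$$\sum_xF(x)\psi(x)=\sum_a\Phi(a)\mu(a)p_\psi(a)=0.$$
By property 3, the set $A$ is nonempty and $s(A)\subseteq\Gamma$. So $F$ is nonzero exactly on $A$. Together with property 1, this makes $F$ a $d$-hidden function. □

*Proof of Lemma 5.1.* Let $p$ be a nonzero polynomial of degree at most $d$, so that it has at most $M$ terms. Put $T=M^2$. Take two distinct terms. At the points $(\pm M^i,\pm M^j)$, the base-$M$ logarithm of the ratio of their magnitudes is $\alpha i+\beta j+\gamma$, where $(\alpha,\beta)$ is a nonzero integer vector. This number lies in $(-1,1)$ for at most $2T$ of the $T^2$ pairs $(i,j)$.

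Since $\binom M2\cdot2T<T^2$, there is a pair $(i,j)$ at which any two terms differ in magnitude by a factor of at least $M$. There the largest term outweighs all the others together, so it gives the sign of $p$ at each of the four points $(\pm M^i,\pm M^j)$. A single term is negative at an even number of these points, whereas $\Phi$ is negative at exactly one. So $p\Phi>0$ fails at one of them. □

*Proof of Lemma 5.2.* Write $G=\sum_ja_j\sigma(\ell_j)$ and $\alpha=\sum_ja_j$. Negating $G$ if necessary, assume $\alpha\ge0$. Put $\Sigma=\sum_ja_j\ell_j$, and let $B$ be one more than the largest value of $|\Sigma|$ or any $|\ell_j|$ on the cube. Put $K=(\alpha+2)B$.

For the ReLU activation, take
$$\sum_ja_j\,\mathrm{ReLU}(K\ell+\ell_j)+\mathrm{ReLU}\big(K\ell-\Sigma-(\alpha+1)B\big)-(\alpha+1)\,\mathrm{ReLU}(K\ell-B). \tag{6}$$
If $\ell\le-1$, every argument is negative and the value is zero. If $\ell=0$, the last two arguments are negative and the value is $G$. If $\ell\ge1$, every argument is positive and the value is
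$$(\alpha K\ell+\Sigma)+\big(K\ell-\Sigma-(\alpha+1)B\big)-(\alpha+1)(K\ell-B)=0.$$

For the threshold activation, take $\sum_ja_j\theta(K\ell+\ell_j)-\alpha\,\theta(K\ell-1)$. The same three cases give $0$, $G$ and $\alpha-\alpha=0$. In both networks the weight is polynomial in $k$ and $W$. □

*Proof of Theorem 5.3.* Let $a_1,a_2$ be nonzero integers. The link in Eq. (2) equals $-1$ when both are negative and is at least $1$ otherwise. Lemma 5.1 gives it a $d$-obstruction of $4M^4$ points, each of $O(M^2\log M)$ bits, so of length $d^{O(1)}$. Theorem 4.2 gives a $d$-hidden function $\mathbf 1[\ell=0]\,\Phi_\sigma(s_1,s_2)$ on $m=d^{O(1)}$ bits. The second factor is a three-unit network of weight $2^{O(m)}$. Lemma 5.2 computes the product with five ReLUs or four threshold units. □

*Proof of Lemma 6.1.* *Orthogonality.* Let $R_\pi$ be the set of $m$ coordinates on which $f^\pi$ is placed. Suppose $|R_\pi\cap R_{\pi'}|\le d$, and fix all coordinates outside $R_\pi$. The remaining points at which $f^\pi\ne0$ all have the same Hamming weight, so $D$ gives them the same probability. Also, $f^{\pi'}$ now reads at most $d$ free coordinates. Since $f$ has order greater than $d$, these points contribute zero to $\mathbb E_D[f^\pi f^{\pi'}]$. Summing over the fixed coordinates gives $\mathbb E_D[f^\pi f^{\pi'}]=0$.

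*The second moment.* For fixed $\pi$, the fraction of $\pi'$ with $|R_\pi\cap R_{\pi'}|>d$ is at most $\binom m{d+1}(m/n)^{d+1}\le\rho$. By exchangeability and Cauchy–Schwarz, every entry of the Gram matrix of the $f^\pi$ in $L^2(D)$ has magnitude at most $\mathbb E_D[f^2]$. Its absolute row sums, and hence its largest eigenvalue, are therefore at most $\rho\,n!\,\mathbb E_D[f^2]$. The sum $\sum_\pi(\mathbb E_D[\psi f^\pi])^2$ is at most that eigenvalue times $\mathbb E_D[\psi^2]$. This is Eq. (3).

*The oracle.* Let the oracle answer $0$ whenever that is legal, and answer exactly otherwise. Fix the learner's coins and consider the run in which every answer is $0$. Its queries and its output $h$ do not depend on $\pi$. By Eq. (3), Markov's inequality and a union bound, the true run differs from this one with probability at most $q\rho\|f\|_\infty^2/\tau^2$.

If $h=0$, the loss is $\|f\|_2^2$. Otherwise
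$$\|h-f^\pi\|_2^2\ge\|f\|_2^2-\frac{(\mathbb E[hf^\pi])^2}{\|h\|_2^2}.$$
By Eq. (3), the subtracted term reaches $\gamma\|f\|_2^2$ with probability at most $\rho/\gamma$. Averaging over the coins gives Eq. (4). □

*Proof of Theorem 6.2.* Let $C$ be the constant of Theorem 5.3. Put $c=1/(2C)$ and $d=\lceil24(\log n)^c\rceil$. Let $f_n$ be the function of that theorem, placed on the first $m$ coordinates. Then $m=O(\sqrt{\log n})$, so the weight and $\|f_n\|_\infty$ are $n^{o(1)}$. The function is nonzero and integer-valued, so $\|f_n\|_2\ge2^{-m/2}=n^{-o(1)}$. For large $n$,
$$\rho\le n^{-d/2}\le N^{-12}\qquad\text{and}\qquad\|f_n\|_\infty\le N. \tag{7}$$
The right side of Eq. (4) is then at most $N^{-7}+N^{-11}\le1/N$. □

*Proof of Corollary 6.3.* Eq. (3) gives $\mathcal C\le\rho\|f_n\|_2^2$. Apply Eq. (5) with $\varepsilon=\|f_n\|_2^2/N$. By Eq. (7), its right side is at most $\frac12N^{-3/2}+N^{-11}\le1/N$. □

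*Proof of Corollary 6.4.* Apply Lemma 5.1 and Theorem 4.2 to the link $\operatorname{sign}\Phi_\theta$. This gives a $d$-hidden function
$$f=\mathbf 1[\ell=0]\operatorname{sign}\Phi_\theta(s_1,s_2)$$
on $d^{O(1)}$ bits. Choose $c$ and $d$ as in the proof of Theorem 6.2, enlarging $C$ if needed, so that Eq. (7) holds. With the same forms, put $g_n=\mathbf 1[\ell=0]\,\Phi_\theta(s_1,s_2)$. By Lemma 5.2 it is a four-unit threshold network of weight $n^{o(1)}$.

The function $g_n$ is integer-valued and has the sign of $f$, so $\mathbb E[y\mid x]=f^\pi(x)$. A classifier $h$ has accuracy $\frac12+\frac12\mathbb E[hf^\pi]$. The best accuracy is therefore at least $\frac12+2^{-m-1}$.

Write a statistical query as $\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$. Its mean is $\mathbb E_D[\varphi_0]+\mathbb E_D[\varphi_1f^\pi]$. Let the oracle answer $\mathbb E_D[\varphi_0]$ whenever that is legal. As in Lemma 6.1, except with probability $N^3\rho$ the run coincides with one that does not depend on $\pi$. By Eq. (3), the output of that run has $\mathbb E[hf^\pi]\ge2/N$ with probability at most $N^2\rho$. The total is below $1/N$. □

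The positive results on the cube use one observation about restrictions.

**Lemma B.2 (From restrictions to the leap).** *Suppose every nonconstant restriction of $f$, including $f$ itself, has a nonzero Fourier coefficient of degree between $1$ and $D$. Then $f$ has leap at most $D$.*

*Proof of Lemma B.2.* Let $U$ be the union of the support sets listed so far. If $f$ depends on a coordinate outside $U$, some assignment to $U$ leaves a nonconstant function. That function has a nonzero coefficient at a set $T$ disjoint from $U$, with $1\le|T|\le D$. This coefficient is a signed sum of the numbers $\widehat f(S\cup T)$ over $S\subseteq U$, so one of them is nonzero. List that set next. Once $U$ contains every relevant coordinate, the remaining sets add nothing. □

*Proof of Proposition 6.5.* *Gaussian inputs.* A nonconstant affine function has a coefficient of degree one. Any other network is an affine function plus
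$$\sum_i\alpha_i|v_i\cdot x-\beta_i|,$$
a nonempty sum over at most $k$ distinct hyperplanes with all $\alpha_i\ne0$. Take the $v_i$ to be unit vectors, equal whenever they are parallel. For $j\ge2$, the Hermite coefficient tensor of degree $j$ is a nonzero constant times
$$\sum_i\alpha_ie^{-\beta_i^2/2}\,\mathrm{He}_{j-2}(\beta_i)\,v_i^{\otimes j}.$$
Suppose it vanishes for $k+1\le j\le3k$. At these degrees, the tensor powers of at most $k$ pairwise nonparallel vectors are linearly independent. Keep only the indices with $v_i=v_1$, whose $\beta_i$ are distinct. We obtain nonzero numbers $\gamma_i$ with
$$\sum_i\gamma_i\mathrm{He}_t(\beta_i)=0\qquad\text{for }k-1\le t\le3k-2.$$
Let $p$ have degree at most $k-1$, equal $1$ at $\beta_1$, and vanish at the other $\beta_i$. By the three-term recurrence, both $p\,\mathrm{He}_{2k-2}$ and $p\,\mathrm{He}_{2k-1}$ are combinations of the $\mathrm{He}_t$ in that range. Hence $\mathrm{He}_{2k-2}(\beta_1)=\mathrm{He}_{2k-1}(\beta_1)=0$. This is impossible, because consecutive Hermite polynomials have no common root.

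*Two values.* Let $f$ be a nonconstant two-valued function of $k$ halfspaces. Suppose its coefficients of degrees $1$ to $D_k$ all vanish. Then the uniform distribution on either level set has uniform marginals on all sets of at most $D_k$ coordinates. One level set has uniform measure at most $1/2$, yet it has probability $1$ under its own distribution. This contradicts Section A.3. The argument applies to every nonconstant restriction, so Lemma B.2 bounds the leap by $D_k$.

*Bounded weight.* We use the rational approximation method of Beigel et al. (1995) and Klivans et al. (2004). Let $F$ have weight at most $W$, so that $|F|\le W^2$, and let $|\lambda|\le W^2$. Whether $F>\lambda$ is determined by the signs of $r=k+2^k$ odd-valued integer forms $t_1,\dots,t_r$. These are $2\ell_j-1$ for each unit, and $2(F_S-\lfloor\lambda\rfloor)-1$ for each $S\subseteq[k]$, where $F_S=a_0+\sum_{j\in S}a_j\ell_j$. Each form has coefficients of absolute sum at most $2^L$, with $L=O(\log W)$.

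Put $V(t)=\prod_{i=0}^L(t+2^i)^2$. For $1\le t\le2^L$, every ratio $|t-2^i|/(t+2^i)$ is at most $1$, and one of them is at most $1/3$. So $0\le V(-t)\le V(t)/9$. Let $g\colon\{-1,1\}^r\to\{-1,1\}$ take the value $1$ on the sign patterns that give $F>\lambda$, and $-1$ on the others. Define
$$p=\sum_{b\in\{-1,1\}^r}g(b)\prod_{j=1}^rV(b_jt_j)^r.$$
At each input, the product for the true sign pattern is positive and at least $9^r$ times any other. Since $p$ is integer-valued, $p\ge1$ where $F>\lambda$ and $p\le-1$ elsewhere. Its degree is $O_k(\log W)$, and its Fourier coefficients have absolute sum $W^{O_k(\log W)}$.

If $F$ is nonconstant and $\lambda=\mathbb E F$, then $\mathbb E[p\,(F-\lambda)]>0$. So $F$ has a nonzero coefficient of degree between $1$ and $O_k(\log W)$. Restriction does not increase the weight, and Lemma B.2 gives the bound on the leap.

Finally, apply the construction with $\lambda=0$ to the difference $G$ of two networks in the class. Then $\mathbb E[pG]\ge\mathbb E|G|$, so $G$ has a coefficient of degree $O_k(\log W)$ and magnitude at least $W^{-O_k(\log W)}\,\mathbb E|G|$. The learner queries all characters up to that degree and returns any network in the class that is consistent with the answers. Each queried coefficient of its error is at most twice the tolerance. For $C_k$ large enough, its $L^1$ error is therefore at most $\varepsilon$. □
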